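# No-Regret Learning without a Common Clock: Limit Sets and Synchronization Requirements in Unslotted Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns users of an infrastructureless network who learn their channels and power levels from their own rewards. If all trials begin at the same instants, vanishing internal regret drives the empirical play to the set of correlated equilibria. We ask what the same guarantee implies when the trials of different users are offset in time. For exact rewards and generic games, we prove that the possible limits form precisely an explicit polytope. This polytope can contain strictly dominated play at arbitrarily small offsets. For rewards with Gaussian noise, we determine the worst-case violation of the equilibrium constraints exactly, for all offsets and noise levels. With $K$ users, the tolerable timing error is proportional to $1/\sqrt K$. For the logarithmic SINR reward it is proportional to $1/\sqrt{\log K}$, and it stops shrinking once $K$ exceeds the largest interference-to-noise ratio. Both laws are tight up to absolute constants. Finally, running two copies of any no-regret strategy on alternate trials restores convergence for all offsets.

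**Index Terms:** Adversarial bandits, asynchronous learning, correlated equilibrium, internal regret, power control.

## I. Introduction

### A. Bandit Learning and Slot Synchronization

In a multi-armed bandit problem, a player repeatedly selects an action and sees only the reward of that action. A strategy has vanishing internal regret if, in the long run, no consistent replacement of one action by another would have helped. When all players of a game use such strategies, their empirical play approaches the set of correlated equilibria [2]–[4].

Maghsudi and Stańczak [1] apply this principle to joint channel selection and power control. Their network has no infrastructure, and their Assumption (A2) lets users act asynchronously. Their analysis, however, counts trials on one common clock.

We take the assumption literally and let trials overlap. A user's action then enters the rewards of its neighbors, and they can respond before that user's trial has ended. This happens although nobody observes anybody else's action. We ask where no-regret play can converge in such a network, and how well the clocks must agree for the usual conclusion to survive.

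### B. Asynchronous and Reactive Learning in Games

In [5] and [6], feedback is delayed, but the players still share their rounds. Reference [7] argues that regret minimization tolerates asynchronous activation in a discrete-time model. Reference [8] bounds the effect of clock mismatch on a particular algorithm for cooperative submodular maximization.

It is known that asynchronous moves change the equilibria of repeated games [9], [10]. Their effect on pricing algorithms is studied numerically in [11]. The harm done to a randomizing learner when its choice leaks is discussed for calibration in [12]. For simultaneous rounds, vanishing swap regret has been proposed as a certificate of non-collusion [15], and it rules out dominated play [16].

Two works are closest to ours. Arora et al. [13] characterize the limits of play under policy regret, which accounts for the opponent's reactions. They obtain a larger equilibrium set by changing the regret notion in a slotted game. We keep the standard bandit guarantee and change only the timing. Pai, Roth and Ullman [14] show that equilibria of discounted repeated games are approximate stage-game equilibria when deviations are hard to detect. Our upper bounds under noise use the same principle, with learning strategies in place of equilibrium strategies, and we prove matching lower bounds.

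### C. Our Contribution

To our knowledge, the limits of no-internal-regret bandit play with overlapping trials have not been determined before. Our results are as follows.

- For exact rewards and generic games, we characterize these limits as a polytope (Proposition 2).
- For Gaussian noise, we give an exact formula for the worst-case equilibrium gap over all games (Proposition 3).
- For the reward function of [1], we determine this gap up to absolute constants. The factor $\sqrt K$ of general games drops to at most $\sqrt{\ln K}$ (Proposition 4).
- We give a sufficient condition for convergence to correlated equilibrium, and a modification that makes any no-regret strategy satisfy it (Proposition 5).

### D. Paper Structure

Section II recalls the notions of regret and equilibrium, and Section III gives the model. Section IV presents the strategy behind all lower bounds. Sections V and VI treat exact and noisy rewards. Section VII restores convergence, Section VIII works out an example, and Section IX concludes. Longer proofs are in the Appendix.

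## II. Multi-Player Bandit Games

### A. No-Regret Strategies

Consider one player with a finite action set. At trial $t$, an adversary fixes a reward vector $g_t$ as a function of the player's past actions and observations. The player selects $I_t$ and observes $Y_t=g_t(I_t)+\sigma Z_t$, where $\sigma\ge0$ and $Z_t$ is standard normal.

A *strategy* computes $I_t$ measurably from $(I_1,Y_1,\dots,I_{t-1},Y_{t-1})$ and a uniform random variable $U_t$. All $U_t$ and $Z_t$ are independent. We write $P_t$ for the conditional law of $I_t$.

**Definition 1.** Let
$$R_{i\to j,n}=\sum_{t=1}^n \mathbb I\{I_t=i\}\,\big(g_t(j)-g_t(i)\big).\tag{1}$$
A strategy is *no-regret* if, against every adversary with uniformly bounded rewards, $\limsup_n R_{i\to j,n}/n\le0$ almost surely for all $i,j$.

Replacing the indicator by $P_t(i)$, as in [1], changes (1) by a martingale with bounded increments. It therefore gives the same notion.

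### B. Equilibrium

A game has $K\ge2$ users, finite action sets $A_k$, and mean rewards $G^{(k)}:A\to\mathbb R$, where $A=\prod_kA_k$. For a distribution $\pi$ on $A$, let
$$\operatorname{gap}_k(\pi)=\max_{f:A_k\to A_k}\sum_{a\in A}\pi(a)\big[G^{(k)}(f(a_k),a_{-k})-G^{(k)}(a)\big].$$
The set $\mathfrak C$ of correlated equilibria consists of the distributions whose gaps all vanish.

**Theorem 1** ([2]–[4]). *If the trials of all users coincide and all strategies are no-regret, then the empirical distribution of play converges to $\mathfrak C$ almost surely.*

## III. Bandit-Theoretical Model of Unslotted Networks

User $k$ has an offset $\theta_k\in[0,1)$. Its trial $t\ge1$ is the interval $[t+\theta_k,t+1+\theta_k)$, during which it holds the action $I_t^{(k)}$. Before its first trial, it holds a fixed default action.

Let $\mathbf a(s)$ be the joint action at time $s$. At the end of trial $t$, user $k$ observes
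$$Y_t^{(k)}=\int_{t+\theta_k}^{t+1+\theta_k}G^{(k)}(\mathbf a(s))\,ds+\sigma Z_t^{(k)}.$$
The variables $U$ and $Z$ of different users are independent. The empirical distribution of play is
$$\hat\pi_n(a)=\frac1n\int_1^{n+1}\mathbb I\{\mathbf a(s)=a\}\,ds .$$

A *log-SINR network* is a game with the stationary reward of [1, Sec. III]. An action is a pair $a_k=(c_k,l_k)$ of a channel and a positive power level, and
$$G^{(k)}(a)=\log_2\frac{l_k\,h_{kk,c_k}}{N_0+\sum_{q\ne k:\,c_q=c_k}l_q\,h_{qk,c_k}}-\alpha l_k.\tag{2}$$
Here $h_{qk,c}$ is the power gain from transmitter $q$ to receiver $k$ on channel $c$. Direct gains and $N_0$ are positive. Cross gains and the price $\alpha$ are nonnegative.

A game has *range at most $\Delta$* if
$$|G^{(k)}(a_k,a_{-k})-G^{(k)}(a_k,a'_{-k})|\le\Delta\quad\text{for all }k,\ a_k,\ a_{-k},\ a'_{-k}.$$
For (2), one may take $\Delta=\log_2(1+\mathrm{INR})$, where INR is the largest possible interference-to-noise ratio.

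Two reward vectors must now be distinguished. Fix $k$ and $t$, and put $\tau=t+\theta_k$. Let $\mathbf a^j(\cdot)$ be the play obtained by overwriting $I_t^{(k)}$ with $j$, while keeping all strategies and all variables $U$ and $Z$. Define
$$g_t^{(k)}(j)=\int_\tau^{\tau+1}G^{(k)}\big(j,\mathbf a^j_{-k}(s)\big)\,ds,\qquad 
\bar g_t^{(k)}(j)=\int_\tau^{\tau+1}G^{(k)}\big(j,\mathbf a_{-k}(s)\big)\,ds .$$
The first vector includes the reactions to $j$, and the second does not. They agree at $j=I_t^{(k)}$. In a network, $R^{(k)}_{i\to j,n}$ always denotes (1) computed with $g^{(k)}_t$.

Given the variables $U$ and $Z$ of the other users, $g_t^{(k)}$ is a function of $I_1^{(k)},\dots,I_{t-1}^{(k)}$. Also, $Y_t^{(k)}=g^{(k)}_t(I^{(k)}_t)+\sigma Z_t^{(k)}$. Hence the network is an adversary in the sense of Definition 1, and a no-regret user satisfies
$$\limsup_n R^{(k)}_{i\to j,n}/n\le0\quad\text{almost surely}.\tag{3}$$
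The equilibrium gap, in contrast, is governed by $\bar g$:
$$n\operatorname{gap}_k(\hat\pi_n)=\max_f\sum_{t=1}^n\big[\bar g^{(k)}_t(f(I^{(k)}_t))-g^{(k)}_t(I^{(k)}_t)\big]+O(1).\tag{4}$$

## IV. Scripted Regret Matching Strategy

**Definition 2.** A *script for $\pi$* is a strategy profile $S$ under which $\mathbb E\hat\pi_n\to\pi$ and $\limsup_n\mathbb E R^{(k)}_{i\to j,n}/n\le0$ for all $k,i,j$.

A script needs no guarantee against other opponents. Algorithm 1 supplies that guarantee. It is the invariant-distribution form of regret matching [3], with estimated rewards and a threshold. Below the threshold every distribution is invariant, and the script breaks the tie. The idea of following a plan with a no-regret fallback is known for simultaneous play; see, e.g., [17].

Choose $\varepsilon_L\ge0$ with $\varepsilon_L\to0$ such that, under $S$, we have $\mathbb E R^{(k)}_{i\to j,L-2}\le\varepsilon_LL$ for all $k,i,j$.

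> **Algorithm 1: Scripted Regret Matching (user $k$)**
>
> Epoch $L=3,4,\dots$ has $n_L=L^6$ trials. It is split into blocks of $L$ trials, with positions $0,\dots,L-1$. Put $\gamma_L=L^{-2}$ and $T_L=(\varepsilon_L+L^{-1/2})n_L$. At the start of the epoch, set all $\tilde R_{i\to j}=0$. At each trial $t$:
>
> 1. Put $\lambda_{ij}=(\tilde R_{i\to j}-T_L)^+$.
> 2. If $\lambda=0$, take the distribution $Q_t$ from the script. At position $0$, it is the point mass on the default action. At position $r\ge1$, it is the law that $S^{(k)}$ assigns to the history formed by positions $1,\dots,r-1$ of the current block.
> 3. If $\lambda\ne0$, take a distribution $Q_t$ with $\sum_iQ_t(i)\lambda_{ij}=Q_t(j)\sum_i\lambda_{ji}$ for all $j$.
> 4. If $U_t\le\gamma_L$, explore with a uniformly random action. Otherwise draw from $Q_t$. In both cases, use the rescaled value of $U_t$ for the draw.
> 5. Put $\tilde g_t(j)=Y_t\,\mathbb I\{I_t=j\}/P_t(j)$. Unless $t$ is the first trial of the epoch, add $\tilde r_{ij}=Q_t(i)\big(\tilde g_t(j)-\tilde g_t(i)\big)$ to $\tilde R_{i\to j}$.

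**Proposition 1.** *Let $S$ be a script for $\pi$, for any offsets and any $\sigma\ge0$. Then Algorithm 1 is no-regret. If all users run it, then $\hat\pi_n\to\pi$ almost surely.*

*Proof:* See Appendix B.

## V. Limit Set under Exact Rewards

In this section $\theta_1<\dots<\theta_K$, and user indices are taken modulo $K$. Let $w_m$ be the time from a move of user $m$ to the next move of user $m+1$, so that $\sum_mw_m=1$.

For profiles $a$ and $b$, let $[a,b]_{k,r}$ agree with $b$ in coordinates $k,\dots,k+r$ and with $a$ elsewhere. Put
$$V_k(a_{-k},b)=\sum_{r=0}^{K-1}w_{k+r}\,G^{(k)}\big([a,b]_{k,r}\big),\qquad 
v_k(j,a_{-k})=\min_{b:\,b_k=j}V_k(a_{-k},b).\tag{5}$$
Thus $V_k$ is the mean reward of a trial in which user $k$ plays $b_k$ and each other user $q$ passes from $a_q$ to $b_q$.

**Definition 3.** The polytope $\mathfrak U$ consists of all $\pi=\sum_mw_m\pi^m$, where $\pi^1,\dots,\pi^K$ are distributions on $A$ such that:

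(i) for each $m$, the distributions $\pi^{m-1}$ and $\pi^m$ have the same marginal on $A_{-m}$;

(ii) for each $k$ and all $i\ne j$ in $A_k$,
$$\sum_{a:\,a_k=i}\pi(a)\,G^{(k)}(a)\ \ge\ \sum_{a:\,a_k=i}\pi^k(a)\,v_k(j,a_{-k}).$$

Since $v_k(j,a_{-k})\le G^{(k)}(j,a_{-k})$, taking all $\pi^m$ equal shows that $\mathfrak C\subseteq\mathfrak U$.

We call a game *revealing* if $b_{-k}\mapsto V_k(a_{-k},b)$ is injective for all $k$, $a_{-k}$ and $b_k$.

**Proposition 2.**

(a) *For every game and every $\sigma\ge0$, if all users are no-regret, then the distance from $\hat\pi_n$ to $\mathfrak U$ tends to zero almost surely.*

(b) *If $\sigma=0$ and the game is revealing, then every $\pi\in\mathfrak U$ is the almost sure limit of $\hat\pi_n$ for some profile of no-regret strategies.*

(c) *Almost every reward table is revealing. A single-channel log-SINR network is revealing for almost all cross gains.*

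*Proof:* See Appendix C.

The polytope $\mathfrak U$ need not shrink to $\mathfrak C$ as the offsets tend to zero. Section VIII gives an example.

## VI. Equilibrium Gap under Noisy Rewards

Let $\sigma>0$ and $\Delta>0$. The *worst-case gap* of user $k$ over a class of games is the supremum of
$$\operatorname{ess\,sup}\ \limsup_{n}\ \operatorname{gap}_k(\hat\pi_n)$$
over the games in the class and over all profiles of no-regret strategies. For range at most $\Delta$, we have $\bar g_t-g_t\le\Delta$. So (3) and (4) give the trivial bound $\Delta$.

Below, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

### A. Arbitrary Games

For a fixed user $k$, define the lags $d_q=(\theta_q-\theta_k)\bmod1\in[0,1)$, and put
$$D(s)=\Big(\sum_{q:\,d_q\le s}d_q^2\Big)^{1/2}.$$

**Proposition 3.** *For any offsets, the worst-case gap of user $k$ over all finite games of range at most $\Delta$ equals*
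$$\Delta\int_0^1\left[2\Phi\!\left(\frac{\Delta\,D(s)}{2\sigma}\right)-1\right]ds.\tag{6}$$

*Proof:* See Appendix D.

**Corollary 1.** *For evenly spaced offsets, (6) tends to $\Delta$ as $K\to\infty$. For $0<\theta\le1/2$, its supremum over offsets in $[0,\theta]$ is within absolute constant factors of*
$$\Delta\min\Big\{1,\ \frac{\theta\Delta}{\sigma}\sqrt K\Big\}.$$

*Proof:* For evenly spaced offsets, $D(s)\to\infty$ for every $s>0$.

For offsets in $[0,\theta]$, all lags lie in $[0,\theta]\cup[1-\theta,1)$. Hence $D(s)\le\theta\sqrt K$ for $s<1-\theta$, and $D(s)\le\sqrt K$ otherwise. Conversely, if $\theta_k=0$ and all other offsets equal $\theta$, then $D(s)=\theta\sqrt{K-1}$ for $s\ge\theta$. Finally, $2\Phi(y/2)-1$ is within constant factors of $\min\{1,y\}$ for $y\ge0$. ∎

### B. Log-SINR Networks

The game that attains (6) pools the weak evidence of all other users in one sharp test. The next result shows that the reward (2) cannot pool evidence so efficiently.

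**Proposition 4.** *Let $0<\theta\le1/2$, and put*
$$K_{\rm e}=\min\{K,2^{\Delta+1}\},\qquad \chi=\frac{\theta\Delta}{\sigma}\sqrt{\ln K_{\rm e}} .$$
*Let $\Gamma$ be the worst-case gap over all $K$-user log-SINR networks of range at most $\Delta$ and all offsets in $[0,\theta]$. Then*
$$\frac{\Delta}{41}\min\{1,\chi\}\ \le\ \Gamma\ \le\ \Delta\min\{1,8\chi\}.$$
*The upper bound holds for any numbers of channels and power levels. The lower bound needs only two channels and one power level.*

*Proof:* See Appendix E.

Suppose that the no-regret property alone is to guarantee a gap of at most $\epsilon\Delta$, with $\epsilon$ small. The tolerable timing error is then of order $\epsilon\sigma/(\Delta\sqrt K)$ in arbitrary games. In log-SINR networks it is of order $\epsilon\sigma/(\Delta\sqrt{\ln K_{\rm e}})$.

## VII. Restoring Convergence

Fix a game of range at most $\Delta$. The *sensitivity* $\kappa_t$ of a strategy is the largest total variation distance between two values of $P_t$ whose histories differ only in $Y_{t-1}$, and there by at most $\Delta$. A related stability notion is used for policy regret in [13].

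The *interleaved version* of a strategy runs two independent copies of it, one on the odd trials and one on the even trials.

**Proposition 5.** *Let the offsets and $\sigma\ge0$ be arbitrary.*

(a) *If user $k$ is no-regret and the sensitivities of all other users tend to zero, then $\operatorname{gap}_k(\hat\pi_n)\to0$ almost surely.*

(b) *The interleaved version of a no-regret strategy is no-regret. If all users are interleaved, then on every sample path*
$$n\operatorname{gap}_k(\hat\pi_n)\le\sum_i\max_jR^{(k)}_{i\to j,n}+O(1),$$
*as in a slotted network.*

*Proof:* (a) Each other user moves at most once during a trial of user $k$. Overwriting $I_t^{(k)}$ changes only that user's latest observation, and by at most $\Delta$. Couple the new actions in the two plays one after another. The probability that any of them differ is at most $\sum_{q\ne k}(\kappa^{(q)}_t+\kappa^{(q)}_{t+1})$, which tends to zero. Now apply Lemma 1 of Appendix A.

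(b) Given the variables $U$ and $Z$ of one copy, the other copy faces an adversary as in Definition 1. The regrets of the two copies add up, which proves the first claim. An interleaved user ignores its latest observation when it moves. Hence $\mathbf a^j_{-k}=\mathbf a_{-k}$ throughout the trial, so $g_t^{(k)}=\bar g_t^{(k)}$, and (4) gives the bound. ∎

**Remark 1.** Part (b) extends to unequal trial lengths $\ell_q$. Let user $q$ cycle through at least $1+\max_k\ell_k/\ell_q$ copies. Every observation that it uses during a trial of user $k$ is then complete by the start of that trial, so again $g=\bar g$.

**Remark 2.** Part (a) is relevant to the strategy NR-BEWAS of [1]. Suppose it has $N$ actions, learning rate $\eta_t$ and exploration rate $\gamma_t$. Changing $Y_{t-1}$ by at most $\Delta$ multiplies each exponential weight by a factor in $[e^{-\zeta},e^{\zeta}]$, where $\zeta=\eta_t\Delta N/\gamma_{t-1}$.

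By the Markov chain tree theorem, each coordinate of its fixed point is a ratio of homogeneous polynomials of degree $N-1$ in these weights, with nonnegative coefficients. Thus $\kappa_t\le e^{2(N-1)\zeta}-1$. Every no-regret tuning with $\eta_t/\gamma_{t-1}\to0$ therefore converges to $\mathfrak C$ in self-play, for all offsets. This conclusion relies on the low sensitivity as well as on the regret bound.

## VIII. Numerical Example

Two users share one channel. The power levels are $\{1,5,25\}$, the price is $\alpha=1/2$, and all gains and $N_0$ equal $1$. Then
$$G^{(k)}=\log_2l_k-l_k/2-\log_2(1+l_{-k}).$$
Level $5$ is strictly dominant, and it beats level $1$ by $\log_25-2\approx0.322$. So $\mathfrak C$ consists of the point mass at $(5,5)$.

Let $\sigma=0$, $\theta_1=0$ and $\theta_2=\theta\in(0,1/2]$. The game is revealing, and the minimum in (5) is attained at level $25$.

- The point mass at $(1,5)$ lies in $\mathfrak U$ for every such $\theta$, because $(1-\theta)\log_2(26/6)>\log_25-2$. Thus, however small the offset, a no-regret user can spend a fraction of time tending to one on a strictly dominated action.
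- The point mass at $(1,1)$ lies in $\mathfrak U$ when $\theta\log_213\ge\log_25-2$, which holds for $\theta\ge0.087$. This profile is the centralized optimum. It gives each user about $1.26$ bits more than the unique correlated equilibrium.

## IX. Conclusion and Remarks

Without a common clock, vanishing internal regret does not imply correlated equilibrium. We have found the limit set for exact rewards, the exact worst-case gap under Gaussian noise, and the order of that gap in log-SINR networks. Interleaving removes the gap without any communication.

The lower bounds describe what the no-regret property can guarantee. The strategies that attain them are no-regret against every adversary, but their scripts are tailored to the game and the offsets. We have not characterized the limit set of an individual game under noise, or when a particular regret rate is required.

## X. Appendix

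### A. Some Auxiliary Results

Fix a user $k$, whose index we often omit, and a trial $t\ge2$ starting at time $\tau$. Let $\mathcal F_t$ be generated by all variables $U$ and $Z$ used at times up to and including $\tau$. Then $I_t$ is $\mathcal F_t$-measurable, and $g_t$ and $\bar g_t$ are $\mathcal F_{t+1}$-measurable.

A user with $d_q=0$ does not move inside the trial. A user with $d_q>0$ moves once, at time $\tau+d_q$. In a game of range at most $\Delta$, the observation that it receives just before this move has the form
$$Y_q=\beta_q+x_q+\sigma Z_q,\qquad x_q\in[0,d_q\Delta].\tag{7}$$
Here $\beta_q$ is the reward accumulated before $\tau$ in its current trial, plus $d_q$ times the least possible reward of its current action. So $\beta_q$ is $\mathcal F_t$-measurable.

The term $x_q$ is determined by $\mathcal F_t$, the action of user $k$, and the new actions of users with smaller lag. The variable $Z_q$ and the uniform variable for the move are independent of $\mathcal F_t$ and of those actions. Equation (7) holds with the same $\beta_q$ in both plays $\mathbf a$ and $\mathbf a^j$.

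**Lemma 1.** *Let user $k$ be no-regret. Suppose that $\mathbb E[\bar g_t(j)-g_t(j)\mid\mathcal F_t]\le\epsilon_t$ for all $j$ and $t\ge2$, with constants $\epsilon_t\to\epsilon$. Then $\limsup_n\operatorname{gap}_k(\hat\pi_n)\le\epsilon$ almost surely.*

*Proof:* For each $f$, the sum in (4) equals
$$\sum_iR_{i\to f(i),n}+\sum_{t\le n}\big[\bar g_t(f(I_t))-g_t(f(I_t))\big].$$
Apply (3) to the first part. Apply the strong law for bounded martingale differences to the second. ∎

The next lemma is a special case of the composition theorem for Gaussian differential privacy [18]. We include a proof.

**Lemma 2.** *Let $P$ and $P'$ be laws of $(Y_1,\dots,Y_M)$. Suppose that under both, $Y_q$ given its predecessors is normal with variance $\sigma^2>0$, and that the two conditional means always differ by at most $\sigma\mu_q$. Then the total variation distance between $P$ and $P'$ is at most $2\Phi(\|\mu\|_2/2)-1$.*

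*Proof:* We have $dP'/dP=\prod_qe^{u_qZ_q-u_q^2/2}$. Under $P$, the $Z_q$ are independent standard normal variables, and $u_q$ is a function of the earlier ones with $|u_q|\le\mu_q$.

Let $H_v(y)=\mathbb E(1-ye^{\sqrt vZ-v/2})^+$. Then
$$\mathbb EH_v\big(ye^{uZ-u^2/2}\big)=H_{v+u^2}(y).$$
Since $H_v$ is convex, Jensen's inequality shows that $H_v(y)$ is nondecreasing in $v$. Integrating out $Z_M,\dots,Z_1$ in turn gives
$$\mathbb E_P(1-dP'/dP)^+\le H_{\|\mu\|_2^2}(1)=2\Phi(\|\mu\|_2/2)-1.\qquad∎$$

Let $\psi=\varphi/(1-\Phi)$ be the normal hazard rate. We use the standard facts that $\psi$ is increasing and that $y\le\psi(y)\le y+1$ for $y\ge0$. The following lemma is the independent case of Nazarov's inequality [19].

**Lemma 3.** *For $M\ge1$, $z\in[-\infty,\infty]^M$ and $\rho\ge0$,*
$$\prod_q\Phi(z_q)-\prod_q\Phi(z_q-\rho)\le\rho\big(2+\sqrt{2\ln M}\big).$$

*Proof:* By continuity we may take $z$ finite. Put $y^*=\sqrt{2\ln M}$. By differentiating in $\rho$, it suffices to show that $\sum_q\varphi(y_q)\prod_{r\ne q}\Phi(y_r)\le2+y^*$ for all $y\in\mathbb R^M$.

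If $y_q\le y^*$, then $\varphi(y_q)\le(1+y^*)(1-\Phi(y_q))$. These terms contribute at most $1+y^*$, because the numbers $(1-\Phi(y_q))\prod_{r\ne q}\Phi(y_r)$ are probabilities of disjoint events. Each remaining term is at most $\varphi(y^*)\le1/M$. ∎

### B. Proof of Proposition 1

Implied constants may depend on the game, on $\sigma$ and on the adversary's reward bound, but not on $L$.

*Step 1: estimation.* Consider any bounded adversary. Given the past, $\tilde r_{ij}$ has mean $Q_t(i)(g_t(j)-g_t(i))$ and second moment $O(1/\gamma_L)=O(L^2)$. This mean differs by $O(\gamma_L)$ from the conditional mean of the increment of (1).

Apply Doob's maximal inequality at level $n_L/L$. Except with probability
$$O\big(n_LL^2/(n_L/L)^2\big)=O(L^{-2}),$$
the estimate $\tilde R_{i\to j}$ stays within $O(n_L/L)$ of the regret accumulated in the epoch, throughout the epoch. By the Borel–Cantelli lemma, this holds almost surely for all large $L$. This step does not depend on how $Q_t$ is selected.

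*Step 2: no regret.* Let $\Psi=\sum_{ij}\lambda_{ij}^2$. The balance equations in line 3 hold at every trial, trivially so when $\lambda=0$. They give $\sum_{ij}\lambda_{ij}\tilde r_{ij}=0$. Since $((y+r)^+)^2\le(y^++r)^2$, one trial increases $\Psi$ by at most $\sum_{ij}\tilde r_{ij}^2$.

At the end of the epoch we therefore have $\mathbb E\Psi=O(n_LL^2)$. By Markov's inequality, $\Psi\le(n_L/L)^2$ except with probability $O(L^{-2})$. Together with Step 1, this shows that almost surely the regret of every large epoch is at most $T_L+O(n_L/L)=o(n_L)$. An unfinished epoch is negligible, because $n_L=o(\sum_{L'<L}n_{L'})$. Hence the strategy is no-regret.

*Step 3: an auxiliary play.* Using the same variables $U$ and $Z$, let all users apply line 2 at every trial, whatever $\lambda$ is. They still explore and update their estimates.

A trial at position $1,\dots,L-2$ overlaps only trials of the same block. So the actions in a block, and the vectors $g_t^{(k)}$ at positions $1,\dots,L-2$, depend only on that block's variables. They are independent and identically distributed across the blocks of an epoch.

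Somebody explores in a given block with probability at most $KL\gamma_L=K/L$. Conditionally on no exploration, the block is distributed as the beginning of play under $S$. Thus the expected regret at positions $1,\dots,L-2$ is at most $\varepsilon_LL+O(1)$, and the other two positions contribute $O(1)$. Likewise, the expected frequencies of play in a block differ from $\mathbb E_S\hat\pi_L$ by $O(1/L)$.

Apply Hoeffding's inequality to these $L^5$ independent blocks, each of which contributes $O(L)$. A deviation of size $n_L/L$ in any partial sum has probability $O(L^5e^{-cL^3})$ for some $c>0$. Therefore, almost surely, the frequencies in epoch $L$ tend to $\pi$. Moreover, for all large $L$, the regret accumulated in the epoch never exceeds $\varepsilon_Ln_L+O(n_L/L)$. By Step 1, all estimates then stay below $T_L$ for all large $L$.

*Step 4: the actual play.* Consider an epoch in which the auxiliary estimates stay below $T_L$. Both plays start the epoch with zero estimates. Only the observation from its first trial can depend on the previous epoch, and that observation is never used. By induction over the moves, both plays select the same actions throughout the epoch. Hence $\hat\pi_n\to\pi$ almost surely. ∎

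### C. Proof of Proposition 2

(a) Let $\hat\pi_n^m$ be the empirical distribution of $\mathbf a(t+\theta_m)$ for $t=1,\dots,n$. Up to errors $O(1/n)$, we have $\hat\pi_n=\sum_mw_m\hat\pi^m_n$ and condition (i) of Definition 3. Moreover,
$$\frac1n\sum_{t\le n}\mathbb I\{I_t^{(k)}=i\}\,g_t^{(k)}(i)=\sum_{a:\,a_k=i}\hat\pi_n(a)G^{(k)}(a)+O(1/n),$$
and $g_t^{(k)}(j)\ge v_k(j,\mathbf a_{-k}(t+\theta_k))$. By (3), almost surely every limit point of $(\hat\pi_n^1,\dots,\hat\pi_n^K)$ satisfies (i) and (ii). Compactness gives the claim.

(b) By Proposition 1, it suffices to construct a script for $\pi$. We first build a deterministic sequence of moves.

Form a directed graph on the pairs $(m,a)$, with an arc from $(m-1,a)$ to $(m,a')$ whenever $a_{-m}=a'_{-m}$. This graph is strongly connected. Give that arc the flow
$$\pi^{m-1}(a)\,\pi^m(a')\big/\pi^m_{-m}(a_{-m}),$$
where the denominator is the marginal and $0/0=0$. By (i), the inflow and the outflow at $(m,a)$ both equal $\pi^m(a)$. So the flow is a nonnegative combination $\sum_Cp_CC$ of directed cycles.

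Start at the node $(K,a)$ whose profile $a$ is the default one. In stage $r=1,2,\dots$, traverse each cycle $C$ exactly $\lfloor rp_C\rfloor$ times, joining the cycles by paths of bounded length. We call the resulting sequence of moves the *plan*. In it, the profiles that follow the moves of user $m$ have limiting frequencies $\pi^m$.

Next, fix one minimizer in (5) for each triple $(k,j,a_{-k})$. In its first trial, each user follows the plan. At the end of any trial, user $q$ takes the profile $a$ that was planned for the start of that trial. It looks for a profile $b$ with $b_q=a_q$ such that $V_q(a_{-q},b)$ equals its observation. There is at most one, since the game is revealing.

- If there is none, or if $b$ agrees with the plan, user $q$ makes its planned move.
- Otherwise, let $k$ be the first of $q+1,\dots,q-1$ whose action $b_k$ differs from the plan, and let $a'$ be the profile planned at that move. User $q$ plays its coordinate of the minimizer fixed for $(k,b_k,a'_{-k})$.

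Under these strategies, play follows the plan, so $\hat\pi_n\to\pi$.

Now overwrite $I_t^{(k)}$, for $t\ge2$, with an unplanned action $j$. Every other user is in a trial that began on the plan, so it decodes correctly. The first discrepancy that it finds is the move of user $k$. All other users therefore play the same minimizer, and
$$g_t^{(k)}(j)=v_k\big(j,\mathbf a_{-k}(t+\theta_k)\big).$$
Condition (ii) now gives $\lim_nR^{(k)}_{i\to j,n}/n\le0$. So these strategies form a script for $\pi$.

(c) The number $V_k(a_{-k},b)$ is the integral of $G^{(k)}$ against a probability measure on $A$. For $q\ne k$, the marginal of this measure on $A_q$ is $d_q\delta_{a_q}+(1-d_q)\delta_{b_q}$, which determines $b_q$. Hence, for fixed $a_{-k}$ and $b_k$, different values of $b_{-k}$ give different measures. The non-revealing tables thus lie in finitely many hyperplanes.

For a single channel, the difference between two such values of $V_k$ has the form
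$$\sum_{\mathbf l}e_{\mathbf l}\log_2\big(N_0+\langle\mathbf h,\mathbf l\rangle\big).$$
Here $\mathbf l$ runs over the power vectors of the other users, $\mathbf h$ is the vector of cross gains into receiver $k$, and the coefficients $e_{\mathbf l}$ are not all zero. Restrict $\mathbf h$ to a ray on which the numbers $\langle\mathbf h,\mathbf l\rangle$ are distinct and positive. The derivative along this ray is a sum of fractions with distinct poles, so it is not identically zero. The difference is therefore a nonzero real-analytic function of $\mathbf h$, and its zero set has measure zero. ∎

### D. Proof of Proposition 3

*Upper bound.* Fix $j$ and $s\in[0,1)$. Condition on $\mathcal F_t$ and on the uniform variables for the moves inside the trial. The actions of the other users at time $\tau+s$ are then a function of the observations $(Y_q)_{0<d_q\le s}$, and it is the same function in both plays.

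Order these observations by lag. By (7), Lemma 2 applies with $\mu_q=d_q\Delta/\sigma$. Since $G^{(k)}(j,\cdot)$ varies by at most $\Delta$,
$$\mathbb E\big[G^{(k)}(j,\mathbf a_{-k}(\tau+s))-G^{(k)}(j,\mathbf a^j_{-k}(\tau+s))\,\big|\,\mathcal F_t\big]\le\Delta\Big[2\Phi\Big(\frac{\Delta D(s)}{2\sigma}\Big)-1\Big].\tag{8}$$
Integrate over $s$ and apply Lemma 1.

*Lower bound.* We may assume that some lag is positive. Let $q_1$ be a user with the smallest positive lag, and let $\mathcal Y\subset\mathbb R$ be a finite grid. Define a game as follows.

- User $k$ has actions $\{0,1\}$, with default $0$.
- Every other user with lag zero has one action and reward zero.
- A user $q$ with positive lag has actions $(y_q,e_q)\in\mathcal Y\times\{0,1\}$ and reward $\Delta a_k$.

With $\mathcal Q(a)=\{q:d_q>0,\ e_q=e_{q_1}\}$, set
$$G^{(k)}(0,\cdot)=g^*,\qquad G^{(k)}(1,a_{-k})=\Delta\,\mathbb I\Big\{\sum_{q\in\mathcal Q(a)}d_qy_q\le\frac\Delta2\sum_{q\in\mathcal Q(a)}d_q^2\Big\}.$$
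The constant $g^*$ is chosen below.

Let user $k$ always play $0$. Let each user $q$ with positive lag take $y_q$ to be the grid point nearest to its latest observation, and $e_q$ to be the parity of the index of user $k$'s current trial. First moves are arbitrary.

For $t\ge3$, the number $\mathbb Eg_t^{(k)}(1)$ depends neither on $t$ nor on $g^*$. Choose $g^*$ equal to it. Then the expected regret of user $k$ is bounded. The other users have zero regret, since user $k$ never reacts to them. The law of play is eventually periodic, so $\mathbb E\hat\pi_n$ has a limit $\pi$. We have thus obtained a script for $\pi$, and
$$\operatorname{gap}_k(\pi)\ge\mathbb E\big[\bar g^{(k)}_t(1)-g^{(k)}_t(1)\big].$$

For $s<d_{q_1}$, the other users' actions at time $\tau+s$ agree in the two plays. For $s\ge d_{q_1}$, we have $\mathcal Q=\{q:0<d_q\le s\}$. The observations of these users are $\sigma Z_q$ in the actual play and $d_q\Delta+\sigma Z_q$ in the overwritten play. So $\sum_{q\in\mathcal Q}d_qY_q$ is normal with variance $\sigma^2D(s)^2$, and its mean is $0$ or $\Delta D(s)^2$, respectively.

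Let the grid become fine and wide. The expected difference between the two indicators then tends to $2\Phi(\Delta D(s)/(2\sigma))-1$. Hence the lower bound on $\operatorname{gap}_k(\pi)$ tends to (6), and Proposition 1 completes the proof. ∎

### E. Proof of Proposition 4

Put $\mu=\theta\Delta/\sigma$, so that $\chi=\mu\sqrt{\ln K_{\rm e}}$.

*Upper bound.* Fix $k$ and $j$. Absorb the least interference of each other user into $N_0$, and normalize. This gives
$$G^{(k)}(j,a_{-k})=\text{const}-\log_2\Big(1+\sum_{q\ne k}\xi_q(a_q)\Big),\qquad\min_{a_q}\xi_q(a_q)=0.$$
Put $W_q=\max\xi_q$ and $W=\sum_qW_q$. Then $\log_2(1+W)\le\Delta$, and we may assume $W>0$.

We first write the logarithm as a mixture of indicators. Frullani's integral gives
$$\ln(1+y)=\int_0^\infty(1-e^{-uy})\,e^{-u}\,\frac{du}u .$$
For given $u$, take independent unit exponential variables $E_q$, and let $B_q=\{a_q:u\,\xi_q(a_q)>E_q\}$. For a fixed $a_{-k}$, the probability that $a_q\in B_q$ for some $q$ is $1-e^{-u\sum_q\xi_q(a_q)}$.

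Integrating over $u$ yields a measure $\nu$ on the tuples $B=(B_q)$ that are not entirely empty, with
$$\ln\Big(1+\sum_q\xi_q(a_q)\Big)=\int\mathbb I\{a_q\in B_q\text{ for some }q\}\,\nu(dB).\tag{9}$$
Its total mass is $\ln(1+W)$. Let $M(B)\ge1$ be the number of nonempty sets in $B$. Then
$$\int M\,d\nu=\sum_q\ln(1+W_q)\le W\le(1+W)\ln(1+W).$$
So the mean of $M$ under the normalized measure is at most $\min\{K,1+W\}\le K_{\rm e}$.

Next, fix $B$ and $s$, and condition on $\mathcal F_t$. Let $\rho\ge0$ be an upper bound for $d_q\Delta/\sigma$ over the users with $0<d_q\le s$. We compare, in the two plays, the probability that no user $q$ has its action in $B_q$ at time $\tau+s$. If a user that has not yet moved has its action in $B_q$, both probabilities are zero.

Otherwise, consider a user $q$ that has moved and has $B_q\ne\emptyset$. Let $p_q(x)$ be the probability that its new action avoids $B_q$ when $x_q=x$ in (7). Write
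$$\max_{0\le x\le d_q\Delta}p_q(x)=\Phi(z_q).$$
By the Neyman–Pearson lemma for a normal shift, $p_q(x)\ge\Phi(z_q-\rho)$ on the whole interval.

Conditioning successively in order of lag shows that both probabilities lie between $\prod_q\Phi(z_q-\rho)$ and $\prod_q\Phi(z_q)$. This is true even though the users may react to one another. The products have at most $M(B)$ factors. By Lemma 3, the two probabilities differ by at most $\rho(2+\sqrt{2\ln M(B)})$.

Now integrate with respect to $\nu$, using (9) and the concavity of $\sqrt{\ln y}$ on $[1,\infty)$. The left side of (8) is then at most $\Delta\rho(2+\sqrt{2\ln K_{\rm e}})$.

For $s<1-\theta$ we may take $\rho=\mu$. On the remaining interval, of length $\theta$, we may take $\rho=\Delta/\sigma$. Since $K_{\rm e}\ge2$, Lemma 1 gives
$$\Gamma\le2\Delta\mu\big(2+\sqrt{2\ln K_{\rm e}}\big)\le8\Delta\chi .$$
The bound $\Gamma\le\Delta$ was noted in Section VI.

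*Lower bound.* Put $W=2^\Delta-1$ and $M=\min\{K-1,\lceil2^{\Delta/2}\rceil\}$. Take two channels, the single power level $1$, $N_0=1$ and $\alpha=0$. User $1$ has offset $0$, all other users have offset $\theta$, and channel $1$ is the default. Call users $2,\dots,M+1$ the *neighbors*. The gains are as follows.

- A neighbor has direct gain $2^\Delta$ on channel $1$ and direct gain $1$ on channel $2$. The gain from transmitter $1$ to its receiver is $W$ on both channels.
- User $1$ has direct gain $2^{g^*}$ on channel $1$ and direct gain $1$ on channel $2$. The gain from each neighbor to receiver $1$ is $W/M$ on channel $2$.
- All other cross gains are $0$, and all other direct gains are $1$.

While user $1$ is on channel $1$, a neighbor earns $0$ on either channel. While user $1$ is on channel $2$, a neighbor earns $\Delta$ on channel $1$ and $-\Delta$ on channel $2$. User $1$ earns $g^*$ on channel $1$. On channel $2$ it earns $-\log_2(1+JW/M)$, where $J$ is the number of neighbors there. The range is therefore $\Delta$.

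Define $y\ge0$ by $1-\Phi(y)=1/(2M)$. Let all users other than the neighbors stay on channel $1$. A neighbor takes its latest observation, reverses the sign if it was on channel $2$, and selects channel $2$ exactly when the result exceeds $\sigma(y+\mu)$.

As in Appendix D, set $g^*=\mathbb Eg_t^{(1)}(2)$ for $t\ge3$. Then user $1$ has bounded expected regret, and all other users have zero regret. The law of play is eventually periodic, so we have a script for some $\pi$.

In the actual play, the neighbors select channel $2$ independently with probability $1-\Phi(y+\mu)$. Overwriting the action of user $1$ with channel $2$ raises each sign-corrected observation by $\theta\Delta=\sigma\mu$. The probability then becomes $1-\Phi(y)$. Let $J\le J'$ be the numbers of neighbors that select channel $2$ in the two plays.

Since $M\le2^{\Delta/2}+1$, we have $\log_2(1+W/M)\ge\Delta/2$. Hence
$$\operatorname{gap}_1(\pi)\ge(1-\theta)\,\frac\Delta2\,\Pr(J=0<J')\ge\frac\Delta4\big[\Phi(y+\mu)^M-\Phi(y)^M\big].$$
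We have $\Phi(y)^{M-1}\ge1/2$. Since $\psi$ is increasing, we also have $1-\Phi(y+\mu)\le(1-\Phi(y))e^{-\mu\psi(y)}$. Therefore
$$\Phi(y+\mu)^M-\Phi(y)^M\ge M\Phi(y)^{M-1}\big[\Phi(y+\mu)-\Phi(y)\big]\ge\tfrac14\big(1-e^{-\mu\psi(y)}\big).$$

It remains to bound $\psi_0=\psi(y)$ from below. As $0\le y\le\psi_0$, we have $\psi_0=2M\varphi(y)\ge2M\varphi(\psi_0)$. Using $\ln z\le z/e$, we obtain
$$\ln(2M)\le\tfrac12\psi_0^2+\tfrac12\ln(2\pi\psi_0^2)\le2\psi_0^2 .$$
Also $(2M)^2\ge K_{\rm e}$, so $\mu\psi_0\ge\chi/2$. It follows that
$$\operatorname{gap}_1(\pi)\ge\frac\Delta{16}\big(1-e^{-\chi/2}\big)\ge\frac\Delta{41}\min\{1,\chi\}.$$
Proposition 1 turns the script into a profile of no-regret strategies with limit $\pi$. ∎
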